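# Limits of Extreme Quantile Estimation for Averages under an Equicorrelated Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Li, Peng and Yao estimate an extreme quantile of a function of dependent variables by joining the empirical marginals with a copula. We ask whether any other estimator can go further into the tail. The function is the average of $p=n^{a+o(1)}$ variables, where $n$ is the sample size and $a>0$. The variables have unknown continuous marginals on $[0,1]$ and a Gaussian copula with a known common correlation $\rho$. The tail probability is $n^{-s^2/\rho}$, so that the components leave their observed ranges at $s=1$.

If $\rho\to0$, however slowly, and $p\rho$ grows as a power of $n$, then no estimator is uniformly consistent for $s>1$, and the copula bootstrap attains the minimax error exponent for $1/2\le s<1$. If $\rho\in(0,1)$ is fixed, the bootstrap still fails for $s>1$, but a new estimator is uniformly consistent on an interval beyond $1$, with no tail model and no relation among the marginals. For fixed $\rho$ and marginals comparable with one another, we find the exact limit of all estimators.

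*Keywords*: Bootstrap, extreme quantile, Gaussian copula, minimax lower bound, polynomial extrapolation.

## 1 Introduction

Suppose that we observe $n$ independent copies of a random vector $(X_1,\dots,X_p)$, and put $\xi=p^{-1}\sum_jX_j$. We wish to estimate
$$Q=\min\{x:\ P(\xi>x)\le\alpha\}$$
when $\alpha$ may be far smaller than $1/n$. If the $X_j$ are the fractional losses on $p$ loans, $Q$ is the value-at-risk of the portfolio. The standard dependence model for such a portfolio is the Gaussian copula with a common correlation $\rho$ (Vasicek 2002, Gordy 2003), and we adopt it throughout.

Extreme value theory reaches such levels through assumptions on the form of the tails; see de Haan and Ferreira (2006). Gong, Li, Peng and Yao (2015) showed that a copula model can take the place of those assumptions. They resample from the copula equipped with the empirical marginals, and prove consistency for a general function of the components. Their Condition A5 requires the extreme event to occur essentially within the observed range of every component. They note that the attainable level depends on the distribution and on the dimension, and the average is their introductory example. They give no lower bound. This leaves open whether the observed range restricts only their method or restricts every method.

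Later work on empirical marginals also concerns the plug-in estimator. Mainik (2015) gives convergence rates for the distribution function of a sum in fixed dimension. Huang, Lam and Liu (2024) study how truncating the input distribution affects rare-event probabilities for i.i.d. sums. The closest results on all estimators concern the prediction of unseen species, where pooling many rare categories extends the horizon by a logarithmic factor and no further (Orlitsky, Suresh and Wu 2016; Polyanskiy and Wu 2019). We will see that a common Gaussian factor can extend it by a power of $n$.

We take $\rho$ as known and the marginals as continuous on $[0,1]$. Let $p=n^{a+o(1)}$ and $\alpha=n^{-(s^2+o(1))/\rho}$, and put
$$s^*=s^*(a,\rho)=\begin{cases}\sqrt{1+a},&\rho(1+a)\le1,\\ \sqrt\rho+\sqrt{a(1-\rho)},&\rho(1+a)>1.\end{cases}\tag{1.1}$$
The table gives the value of $s$ below which uniform consistency holds and above which it fails. In the second row we obtain only bounds.

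| Correlation | Marginals | Copula bootstrap | Best estimator |
|---|---|---|---|
| $\rho\to0$, $p\rho$ a positive power of $n$ | unrelated | $1$ | $1$ |
| $\rho$ fixed | unrelated | $1$ | above $1$, at most $s^*$ |
| $\rho$ fixed | comparable, see (2.2) | $1$ | $s^*$ |

The first row is a lower bound for all estimators. It holds even when the pooled sample contains polynomially many observations at the relevant marginal level. The other rows show that the observed range is not a barrier in general. When $s>1$, almost every component exceeds its own sample maximum in the scenario that determines $Q$, and yet $Q$ can be estimated.

Section 2 defines the two estimators. Section 3 states and proves the results.

## 2 Methodology

### 2.1 Notation

Let $\phi$ and $\Phi=1-\bar\Phi$ be the standard normal density and distribution function, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The model is
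$$X_j=T_j(Z_j),\qquad Z_j=\tau+\sigma\varepsilon_j,\qquad T_j=F_j^{-1}\circ\Phi,\qquad \sigma^2=1-\rho,\tag{2.1}$$
where $\tau\sim N(0,\rho)$ and $\varepsilon_j\sim N(0,1)$ are independent. The $i$-th copy is written $X_{ij},Z_{ij},\tau_i$. Only the $X_{ij}$ are observed. We call $i$ a row and $j$ a column. Put
$$L=\log n,\qquad b=\sqrt{2L},\qquad \ell=\log(1/\alpha),\qquad \mu=\sqrt\rho\,\bar\Phi^{-1}(\alpha),\qquad H(t)=E(\xi\mid\tau=t).$$

Let $\mathcal F$ be the class of all $p$-tuples of continuous distribution functions on $[0,1]$. Fix a sequence $0\le\omega_n=o(b)$. The class $\mathcal C\subset\mathcal F$ of *comparable* marginals is defined by
$$T_j(z)\le T_k(z+\omega_n)\quad\text{for all }j,k,z.\tag{2.2}$$
It contains every tuple of identical continuous marginals on $[0,1]$, so it imposes no tail model. The minimax risk over a class $\mathcal G$ is
$$R_n(\mathcal G)=\inf_{\widehat Q}\sup_{\mathcal G}E|\widehat Q-Q|.$$
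The constant estimator $1/2$ shows that $R_n(\mathcal G)\le1/2$. If the support is moved to $[1,2]$, this loss is within a factor of two of the relative error used by Gong et al.

### 2.2 The copula bootstrap

Let $\widehat F_j$ be a distribution function supported on the observations in column $j$ and uniformly within $1/n$ of their empirical distribution function. This covers normalization by either $n$ or $n+1$. The copula bootstrap estimator $\widehat Q_B$ is the value of $Q$ in model (2.1) with marginals $\widehat F_j$. It is the estimator of Gong et al. with the correct copula and no Monte Carlo error.

### 2.3 An estimator which extrapolates

Let $n_1=\lfloor n/2\rfloor$. From the first $n_1$ rows we select cut points $m_1,\dots,m_p\in[0,1]$, in a way specified in Section 3. For the remaining rows, put
$$Y_i=\frac1p\sum_{j=1}^p(X_{ij}-m_j)_+.$$
Let $r_{ij}$ be the rank of $X_{ij}$ in column $j$. Estimate $\tau_i$ by $\widehat\tau_i$, the $\lceil p/2\rceil$-th smallest of the scores $\Phi^{-1}\{r_{ij}/(n+1)\}$, $1\le j\le p$.

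Take constants $\eta>0$ and $0<t_0-\gamma<t_0+\gamma<\sqrt\rho$, and put
$$z_*=\mu-\eta b,\qquad k_n=\lceil4\mu\eta b/\sigma^2\rceil.$$
Let $f(\lambda)$ be the probability density proportional to $(1-u^2)_+^{k_n+2}$, where $u=(\mu-\lambda-t_0b)/(\gamma b)$. Define
$$\kappa(\lambda)=\sum_{l=0}^{k_n}\frac1{l!}\frac{d^l}{d\lambda^l}\{\lambda^lf(\lambda)\},\qquad w(t)=\frac{\kappa(\mu-t)\,\phi_\sigma(z_*-\mu)}{\phi_\sigma(z_*-t)\,\phi_{\sqrt\rho}(t)}.$$
The estimator $\widetilde Q$ is the point of $[0,1]$ nearest to
$$\frac1p\sum_{j=1}^pm_j+\frac1{n-n_1}\sum_{i>n_1}w(\widehat\tau_i)Y_i.\tag{2.3}$$

**Remark 1.** Above its cut point a single column has too few observations to locate them on the latent scale. But the factor $\tau_i$ of the row in which such an observation occurs is a noisy measurement of its latent level. The signed weight $w$ undoes that noise on average over the columns. No individual tail is estimated.

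## 3 Asymptotic properties

All limits are taken as $n\to\infty$, and $C$ denotes a constant that may change from line to line. We always assume C1, C2 and one of C3 and C4.

- **C1.** $\log p/L\to a\in(0,\infty)$.
- **C2.** $\rho\ell/L\to s^2$ with $s\in(0,\infty)$. Equivalently, $\mu/b\to s$.
- **C3.** $0<\rho\to0$ and $\log(1/\rho)/L\to c\in[0,a)$.
- **C4.** $\rho\in(0,1)$ is fixed. In this case put $c=0$.

Then $e_n:=(\ell+L)/p+1/n=n^{-\min(a-c,\,1)+o(1)}$.

### 3.1 Two preliminary bounds

For two families of nondecreasing maps $T_j,T_j^\circ:\mathbb R\to[0,1]$, let $Q,Q^\circ$ be the corresponding quantiles, and put
$$v(x)=\sup_{|t|\le x}\frac1p\sum_j\int|T_j-T_j^\circ|(z)\,\phi_\sigma(z-t)\,dz.$$
Part (i) of the next lemma is a quantitative form of the large-portfolio approximation of Vasicek and Gordy.

**Lemma 1.** *Let $\bar\mu=\{2\rho\log(4n/\alpha)\}^{1/2}$. For large $n$, uniformly over such families,*

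(i) $|Q-H(\mu)|\le C\{\sqrt{H(\mu)e_n}+e_n\}$;

(ii) $|Q-Q^\circ|\le2v(\bar\mu)+Ce_n$.

**Proof.** Put $h=1/n$, $\alpha'=\alpha/(4n)$ and $x=\bar\Phi^{-1}(\alpha)$. Since $\phi/\bar\Phi\ge1$ on $[1,\infty)$,
$$\bar\Phi(x-h)\ge\alpha+4\alpha',\qquad\bar\Phi(x+h)\le\alpha-2\alpha'.\tag{3.1}$$
The function $H$ is nondecreasing and $\sigma^{-1}$-Lipschitz. A sum $S$ of independent $[0,1]$-valued variables satisfies
$$Ee^{\lambda S}\le\exp\{(e^\lambda-1)ES\},\qquad\lambda\in\mathbb R.\tag{3.2}$$

(i) Let $0<\lambda\le1$ and $y=\log(1/\alpha')/(\lambda p)$. By (3.2), each of the events $\xi>(1+\lambda)H(\tau)+y$ and $\xi<(1-\lambda)H(\tau)-y$ has probability at most $\alpha'$ given $\tau$. With (3.1) this gives
$$(1-\lambda)H(\mu-h)-y\le Q\le(1+\lambda)H(\mu+h)+y.$$
Take $\lambda=\min\{1,\sqrt{e_n/H(\mu)}\}$.

(ii) Let $\xi^h=p^{-1}\sum T_j(Z_j+h)$, $\xi^\circ=p^{-1}\sum T_j^\circ(Z_j)$ and
$$y=2\{v(\bar\mu)+h/\sigma\}+\log(1/\alpha')/p.$$
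We have $P(|\tau|>\bar\mu)\le\alpha'$. Apply (3.2) given $\tau$, with $\lambda=1$, to $\sum_j|T_j(Z_j+h)-T^\circ_j(Z_j)|$. It gives $P(\xi^h-\xi^\circ>y)\le2\alpha'$.

Each $Z_j$ is a linear form of norm one in a standard Gaussian vector. Hence $\{\xi^h>t\}$ contains the Euclidean $h$-neighbourhood of $\{\xi>t\}$. By the Gaussian isoperimetric inequality (Borell 1975), the $h$-neighbourhood of a set of measure at least $\bar\Phi(x)$ has measure at least $\bar\Phi(x-h)$. So for $t<Q$,
$$P(\xi^\circ>t-y)\ge\alpha+4\alpha'-2\alpha'>\alpha.$$
Thus $Q^\circ\ge Q-y$. The two families may be interchanged. ∎

**Lemma 2.** *Let $T_j^\circ=\widehat F_j^{-1}\circ\Phi$ and $x/b\to s'\in[1/2,1)$. Then $\sup_{\mathcal F}Ev(x)\le n^{-(1-s')^2+o(1)}$.*

**Proof.** For $|t|\le x$ we have $\phi_\sigma(z-t)\le\phi^*(z):=\sigma^{-1}\phi\{(|z|-x)_+\}$. Put $\Gamma(u)=\int_{-\infty}^{\Phi^{-1}(u)}\phi^*$. By Fubini's theorem,
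$$v(x)\le\frac1p\sum_j\int_0^1\big|\Gamma\{\widehat F_j(t)\}-\Gamma\{F_j(t)\}\big|\,dt.$$
Write $u=F_j(t)$ and $\widehat u=\widehat F_j(t)$. By symmetry assume $u\le1/2$, and put $u_0=\max(u,1/n)$.

The ratio $\phi^*/\phi$ increases with $|z|$, so $\Gamma'$ is symmetric about $1/2$ and decreases on $(0,1/2)$. Therefore $|\Gamma(u')-\Gamma(u_0)|\le|u'-u_0|\,\Gamma(u_0)/u_0$ for all $u'\in[0,1]$. As $E|\widehat u-u|\le\sqrt{u/n}+1/n$, we obtain
$$E|\Gamma(\widehat u)-\Gamma(u)|\le4\Gamma(u_0)/\sqrt{nu_0}.$$
Write $u_0=\bar\Phi(yb)$ with $0\le y\le1$. The right-hand side is at most $n^{-(y-s')_+^2-(1-y^2)/2+o(1)}$, uniformly in $y$. Because $s'\ge1/2$, the exponent is largest at $y=1$. ∎

### 3.2 Vanishing correlation

**Theorem 1.** *Assume C1–C3.*

(i) *If $s<1$, then $\sup_{\mathcal F}E|\widehat Q_B-Q|\to0$.*

(ii) *If $1/2\le s<1$, then both $R_n(\mathcal F)$ and $\sup_{\mathcal F}E|\widehat Q_B-Q|$ equal*
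$$n^{-\min\{(1-s)^2,\ a-c\}+o(1)}.$$

(iii) *If $s>1$, then $\liminf R_n(\mathcal F)>0$.*

We prove the lower bounds in the following *threshold experiment*. Its parameter is $\theta\in(-\infty,\infty]^p$. One observes $\tau_1,\dots,\tau_n$, the indicators $I(Z_{ij}>\theta_j)$, and the ranks of the $Z_{ij}$ within each column. The target $Q_\theta$ is the value of $Q$ for $T_j(z)=I(z>\theta_j)$. Randomized estimators are allowed.

**Lemma 3.** *The minimax risk in the threshold experiment is at most $R_n(\mathcal F)$.*

**Proof.** Fix $n$ and $\epsilon>0$. Choose a grid $t_1<\dots<t_m$ such that, with probability at least $1-\epsilon$, the $n$ latent values in a column lie in distinct intervals $(t_i,t_{i+1})$.

We use a result of Gravin, Sun and Tang (2023; Lemma 2.4 in the arXiv version). For any $m$ and $\epsilon$, there are bounded random positive integers $V_1<\dots<V_m$ such that the laws of any two subvectors of equal length are within $\epsilon$ in total variation. Add independent $U[0,1)$ variables to the $V_i$, and rescale them into $(0,1)$. The property persists, and $V$ now has a density.

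With $V_0=0$, define the strictly increasing random map
$$\psi(z)=\sum_{i=1}^m(V_i-V_{i-1})\,\Phi\{(z-t_i)/h\}.$$
Let $z_1<\dots<z_n$ lie in distinct grid intervals. Then $(\psi(z_r))_{r\le n}$ is the image of $V$ under a matrix that converges to a coordinate projection as $h\to0$. Since $V$ has a density, its law converges in total variation to that of a subvector of $V$. Let $\Lambda$ be the law of $(V_1,\dots,V_n)$. By dominated convergence, for small $h$ the conditional law of the sorted $\psi$-values of a column, given the latent values, is within $3\epsilon$ of $\Lambda$ on average.

Let $\psi_j$ be independent copies of $\psi$, and put $T_j(z)=(1-\epsilon)I(z>\theta_j)+\epsilon\psi_j(z)$. These maps are strictly increasing, so they define a random member of $\mathcal F$. Its quantile is within $\epsilon$ of $Q_\theta$. A sample from it can be simulated in the threshold experiment with total variation error at most $3p\epsilon$: draw a vector from $\Lambda$ for each column and assign its entries by rank. Let $\epsilon\to0$. ∎

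The next lemma is the main step. It follows the method of two priors with matching moments (Lepski, Nemirovski and Spokoiny 1999). Matching the moments of $\bar\Phi(\theta_j)$ does not account for the information in the factors and ranks, so we construct a differential operator that removes this information too.

**Lemma 4.** *Assume C1 and C3, and fix $\delta>0$. There are a constant $A>0$ and integers $N=o(L)$ with the following property. For $z_0\ge(1+2\delta)b$ there is a polynomial $W$ of degree $N$, with positive leading coefficient and depending continuously on $z_0$, such that:*

(i) *all roots of $W$ are real and at most $Az_0/(A+1)+o(b)$;*

(ii) *if $g(z)=W(z)e^{-A(z-z_0)^2/2}$, and $\Pi_\pm$ are the probability laws with densities proportional to the positive and negative parts of $g'$, then the mixtures of the threshold experiment under $\Pi_+^{\otimes p}$ and $\Pi_-^{\otimes p}$ have total variation distance $o(1)$.*

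*Both statements are uniform in $z_0$.*

**Proof.** Fix an integer $K\ge(a+1)/\delta$, and put
$$B=K+a+1,\qquad A=\frac{B+1}{\delta^2},\qquad z_1=(1+\delta)b,\qquad M=\Big\lceil\frac{(2B+2)L}{\log\{1/(2\rho)\}}\Big\rceil.$$
Let $N_d=2^{d-1}(KM+1)$ and $N=N_1+\dots+N_K$. Since $\rho\to0$, we have $N=o(L)$. With $D=d/dz$, define
$$g=(z-D)^{N_1}(2z-D)^{N_2}\cdots(Kz-D)^{N_K}\,e^{-A(z-z_0)^2/2}.\tag{3.3}$$

*Step 1: the roots.* The factor $dz-D$ replaces a polynomial multiplier $W$ by $\lambda W-W'$, where $\lambda(z)=(A+d)z-Az_0$. Rolle's theorem, applied to $We^{-A(z-z_0)^2/2-dz^2/2}$ including its zeros at $\pm\infty$, shows that the roots remain real.

To bound them we adapt the barrier argument of Marcus, Spielman and Srivastava (2015). Put
$$\beta=\sqrt{N(A+K)},\qquad x_m=\frac{Az_0+2\beta}{A+1}+\frac m\beta.$$
We claim that after $m\le N$ factors all roots are below $x_m$, and $\Psi=W'/W$ satisfies $\Psi(x_m)\le m(A+K)/\beta$. This is clear for $m=0$. Suppose that it holds for some $m<N$. On $[x_m,\infty)$ the function $\Psi$ is nonincreasing, convex and at most $\beta$, while $\lambda\ge2\beta$. So the new polynomial $W(\lambda-\Psi)$ has no root there. Its logarithmic derivative at $x_{m+1}$ is at most
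$$\Psi(x_{m+1})+\frac{|\Psi'(x_{m+1})|}\beta+\frac{A+K}\beta\le\Psi(x_m)+\frac{A+K}\beta,$$
by convexity. This proves the claim, and (i) follows because $\sqrt N=o(b)$.

In particular every root is at most $z_0-b/(A+1)$ for large $n$. With $h_n=(A+1)N/b=o(b)$, the product formula for $W$ gives
$$|W(z_0+u)|\le W(z_0)e^{h_n|u|},\qquad|W'(z_0+u)|\le h_nW(z_0)e^{h_n|u|}.\tag{3.4}$$
Consequently
$$2g(z_0)\le\int|g'|\le n^{o(1)}g(z_0),\qquad\Pi_\pm(\theta<z_1)\le n^{-A\delta^2+o(1)}\le n^{-B}.\tag{3.5}$$

*Step 2: functions on which the priors agree.* For continuous integrable $f_1,\dots,f_k$ and $0\le l\le k$, put
$$J(\theta)=\int_{z_1<u_1<\dots<u_l<\theta<u_{l+1}<\dots<u_k}\ \prod_{r=1}^kf_r(u_r)\,du.\tag{3.6}$$
This is the product of an iterated integral from $z_1$ to $\theta$ and one from $\theta$ to $\infty$. Reading the first as an oriented integral defines $J$ on all of $\mathbb R$, with $|J|\le\prod\|f_r\|_1$. Moreover $J'=f_lJ_1-f_{l+1}J_2$, where $J_1$ and $J_2$ have the form (3.6) with $k-1$ functions. The first term is absent if $l=0$, and the second if $l=k$.

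Call $J$ *polynomial* if each $f_r$ is $\phi$ times a polynomial of degree at most $M$. Let $\mathcal V(d,m)$ be the span of the functions $q\phi^eJ$, where $q$ is a polynomial, $e\ge0$ is an integer, $J$ is polynomial with $k$ functions, and
$$e+k\le d,\qquad\deg q+kM\le m.$$
Put $\mathcal V(-1,m)=\{0\}$. Differentiation maps $\mathcal V(d,m)$ into $\mathcal V(d,m+1)$. A term with $e=0$ arises only by differentiating $q$ in a term with $e=0$. Hence
$$D^{m+1}\mathcal V(d,m)\subset\phi\,\mathcal V(d-1,2m+1).$$
Since $(D+dz)(\phi^du)=\phi^dDu$, the operator $(D+dz)^{N_d}$ maps
$$\phi^d\,\mathcal V(K-d,N_d-1)\quad\text{into}\quad\phi^{d+1}\,\mathcal V(K-d-1,2N_d-1).$$
If $J$ is polynomial with $k\le K$, then $J'\in\phi\,\mathcal V(K-1,N_1-1)$. It follows that
$$(D+Kz)^{N_K}\cdots(D+z)^{N_1}J'=0.$$
The operator in (3.3) is the adjoint of this one. Integration by parts gives $\int Jg'=-\int J'g=0$, that is,
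$$\int J\,d\Pi_+=\int J\,d\Pi_-.\tag{3.7}$$

*Step 3: the likelihood.* With probability tending to one, $\max_i|\tau_i|\le\sqrt\rho\,b$. Condition on such factors. The columns are then independent under either mixture, and $Z_{ij}$ has density $f_i=\phi_\sigma(\cdot-\tau_i)$.

Let $\mathsf h_m$ be the orthonormal Hermite polynomials and $x=\tau_i/\sqrt\rho$. Mehler's formula gives
$$\frac{f_i(u)}{\phi(u)}=\sum_m\rho^{m/2}\mathsf h_m(x)\mathsf h_m(u),\qquad\sum_m2^{-m}\mathsf h_m(x)^2=\frac2{\sqrt3}e^{x^2/3}\le2n.$$
Truncating the first series at degree $M$ therefore changes $f_i$ in $L^1$ by at most $\{2n(2\rho)^M\}^{1/2}\le n^{-B}$.

Let $\bar\Pi_\pm$ be the priors conditioned on $\theta\ge z_1$. By (3.5) and (3.7), every $J$ formed from at most $K$ of the $f_i$ satisfies
$$\Big|\int J\,d(\bar\Pi_+-\bar\Pi_-)\Big|\le Cn^{-B}.\tag{3.8}$$

Consider one column with $\theta\ge z_1$, and drop the index $j$. Its data are determined by the set $S=\{i:Z_i>z_1\}$, the values $Z_i$ for $i\notin S$, the order of the values in $S$, and the number $l$ of these below $\theta$. The density of this larger observation is $J(\theta)\prod_{i\notin S}f_i(z_i)$, where $J$ is formed from the $f_i$, $i\in S$, in that order.

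For large $n$, $P(Z_i>z_1\mid\tau_i)\le n^{-1-\delta}$, so $P(|S|>K)\le n^{-\delta K}$. There are $O(n^K)$ choices of an ordered set of size at most $K$ and of $l$. By (3.8), the total variation distance for one column is at most
$$n^{-\delta K}+Cn^{K-B}=O(n^{-a-1}).$$
Returning from $\bar\Pi_\pm$ to $\Pi_\pm$ adds at most $2n^{-B}$. Summing over the $p$ columns proves (ii). ∎

**Proof of Theorem 1.** Under C3, $\bar\mu/b\to s$. Part (i) and the upper bound in (ii) follow from Lemma 1(ii) and Lemma 2 with $x=\max(\bar\mu,b/2)$.

For the lower bounds we work in the threshold experiment, by Lemma 3, and use the usual testing argument. Suppose that two priors give mixtures at distance $o(1)$, and that under them $Q_\theta$ is within $o_P(\Delta)$ of two numbers that differ by $\Delta$. Then every estimator errs by at least $\Delta/4$ with probability at least $1/2-o(1)$ under one of the priors. The minimax risk is thus eventually at least $\Delta/9$.

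*The exponent $a-c$.* Let $k=\lfloor\ell/\{(a+3)L\}\rfloor$, so that $k\to\infty$ and $k=n^{c+o(1)}$. Let $q=n^{-a-2}$. Compare $\theta\equiv\infty$ with the parameter whose first $k$ entries are $\bar\Phi^{-1}(q)$ and whose other entries are $\infty$. The observations differ with probability at most $nkq\to0$. For the first parameter, $Q_\theta=0$. For the second, Jensen's inequality shows that all $k$ indicators equal one with probability at least $q^k>\alpha$, so $Q_\theta=k/p$. Hence $R_n(\mathcal F)\ge n^{c-a+o(1)}$.

For the remaining bounds put $G(\theta)=\Phi\{(\mu-\theta)/\sigma\}$, so that $H(\mu)=p^{-1}\sum_jG(\theta_j)$. For the priors of Lemma 4, write $H_\pm=\int G\,d\Pi_\pm$. Lemma 1(i) and Chebyshev's inequality give
$$Q_\theta=H_\pm+O_P\big(\sqrt{H_\pm e_n}+e_n\big),\tag{3.9}$$
and integration by parts gives
$$\Delta:=H_+-H_-=\frac{2\int\phi_\sigma(z-\mu)g(z)\,dz}{\int|g'|}.\tag{3.10}$$

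*The exponent $(1-s)^2$.* We may assume that $(1-s)^2<a-c$. Take $z_0=(1+2\delta)b$. The function $\phi_\sigma(z-\mu)e^{-A(z-z_0)^2/2}$ has total mass at least $n^{-(1+2\delta-s)^2+o(1)}$. It is proportional to a normal density with variance at most one and mean
$$z'=\frac{Az_0+\mu}{A+1}+o(b).$$
By Lemma 4(i), $z'$ exceeds every root of $W$ by at least $\epsilon b$, for a constant $\epsilon>0$. Thus $W\ge0$ on $[z'-\epsilon b,\infty)$, and
$$W\ge C^{-N}W(z_0)=n^{-o(1)}W(z_0)\quad\text{on }[z',\infty).$$
By (3.4), the integral of $|W|$ over $(-\infty,z'-\epsilon b)$ against that normal density is at most $n^{-\epsilon^2+o(1)}W(z_0)$. Now (3.5) and (3.10) yield
$$\Delta\ge n^{-(1+2\delta-s)^2+o(1)}.$$
Also $H_\pm\le G(b)+n^{-B}\le n^{-(1-s)^2+o(1)}$. For small $\delta$ the remainder in (3.9) is therefore $o_P(\Delta)$. Letting $\delta\downarrow0$ completes (ii).

*The case $s>1$.* Choose $\delta$ with $1+3\delta<s$, and let $z_0$ range over $[\mu-\delta b,\mu]$. The distances $d_i$ from $\mu$ to the roots of $W$ are at least $b/(A+1)$. So
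$$(\log g)'(\mu)=\sum_id_i^{-1}-A(\mu-z_0)$$
is positive at $z_0=\mu$ and negative at $z_0=\mu-\delta b$. Choose $z_0$ at which it vanishes. Then
$$\frac{g(\mu+u)}{g(\mu)}=e^{-Au^2/2}\prod_i(1+u/d_i)e^{-u/d_i}.$$
We have $\sum d_i^{-2}=O(N/L)\to0$. For complex $u$, the product converges locally uniformly to one, and its modulus is at most $\exp(|u|^2\sum d_i^{-2}/2)$. Cauchy's estimate gives corresponding bounds for its derivative. Dominated convergence in (3.10) gives
$$\Delta\to\int\phi(u)e^{-Au^2/2}\,du=(A+1)^{-1/2}.$$
The remainder in (3.9) is $o_P(1)$, which proves (iii). ∎

**Remark 2.** When $\tau=\mu$, the expected fraction of components above their $(1-1/n)$-th quantiles is $n^{-(1-s)^2+o(1)}$. In the setting of Theorem 1(ii), the part of the distribution that Gong et al. truncate is therefore a lower bound, in exponent, for the worst-case error of every estimator. The proof shows that this remains true if the factor is observed.

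### 3.3 Fixed correlation

**Theorem 2.** *Assume C1, C2 and C4.*

(i) *Over either $\mathcal F$ or $\mathcal C$, the maximal risk of $\widehat Q_B$ tends to $0$ if $s<1$ and to $1$ if $s>1$.*

(ii) *There is $s_1=s_1(a,\rho)>1$ such that, with suitable tuning constants and cut points, $\sup_{\mathcal F}E|\widetilde Q-Q|\to0$ whenever $1\le s<s_1$.*

Note first that (1.1) can be written as
$$s^*=\max\{\sqrt\rho\,u+\sigma v:\ u^2\le1,\ u^2+v^2\le1+a\}.\tag{3.11}$$
It is continuous and strictly increasing in $a$, and equals one at $a=0$. Let $\zeta_j=\Phi^{-1}\{F_j(m_j)\}$ be the latent level of the $j$-th cut point.

**Lemma 5.** *Assume C1, C2 and C4, and fix $s_0\in(1,s^*)$. There are $t_0$, $\gamma$ and $\eta\in(0,1-\sqrt\rho)$, depending only on $(a,\rho,s_0)$, with the following property. Suppose that $1\le s\le s_0$ and that, uniformly over a class $\mathcal G\subset\mathcal F$,*
$$P(\min_j\zeta_j\ge z_*)\to1,\qquad\max_jP(\zeta_j>\mu-\sqrt b)\to0.\tag{3.12}$$
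*Then $\sup_{\mathcal G}E|\widetilde Q-Q|\to0$.*

**Proof.** Scale the maximizer in (3.11) by $s_0/s^*$ to obtain a point $(u,v)$, and put $t_0=\sqrt\rho\,u$. For small $\gamma\in(0,t_0)$ and $\epsilon>0$,
$$\frac{t^2}\rho\le1-\epsilon,\qquad\frac{t^2}\rho+\frac{(s_0-t)^2}{\sigma^2}\le1+a-\epsilon\qquad\text{for }|t-t_0|\le\gamma.\tag{3.13}$$
On its support, $\lambda^lf(\lambda)$ is a polynomial. Cauchy's estimate on discs of radius $\gamma b$ bounds its $l$-th derivative, divided by $l!$, by $Ck_n5^{k_n}\{(s_0+1)/\gamma\}^l$. The next derivative is treated in the same way. Since $k_n\le9s_0\eta L/\sigma^2$ for large $n$,
$$\sup(|\kappa|+|\kappa'|)\le n^{C_0\eta},\tag{3.14}$$
where $C_0$ depends only on $\rho$, $s_0$ and $\gamma$. Put $\beta=\min(a,1-\rho)/3$. Choose $\eta\in(0,1-\sqrt\rho)$ with $2C_0\eta<\min(\epsilon,\beta)$.

In Steps 1 and 2 we condition on the first $n_1$ rows and assume $\min_j\zeta_j\ge z_*$. Then $y_j=(T_j-m_j)_+$ takes values in $[0,1]$ and vanishes on $(-\infty,z_*]$. Put $\bar y=p^{-1}\sum y_j$.

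*Step 1: the mean with known factors.* For $x=(z-z_*)/\sigma^2\ge0$,
$$w(t)\,\phi_{\sqrt\rho}(t)\,\phi_\sigma(z-t)=\kappa(\mu-t)\,e^{-(\mu-t)x}\,\phi_\sigma(z-\mu).$$
Integration by parts gives
$$\Xi(z):=\int\kappa(\lambda)e^{-\lambda x}d\lambda=\int f(\lambda)\,P\{\mathrm{Poisson}(\lambda x)\le k_n\}\,d\lambda.$$
Hence, for $i>n_1$,
$$E\{w(\tau_i)Y_i\}=\int_{z_*}^\infty\bar y(z)\,\phi_\sigma(z-\mu)\,\Xi(z)\,dz.$$
On the support of $f$ we have $0<\lambda\le\mu$. So $0\le\Xi\le1$, and the Poisson mean is at most $k_n/2$ when $z\le\mu+\eta b$. It follows that
$$E\{w(\tau_i)Y_i\}=\int\bar y(z)\phi_\sigma(z-\mu)\,dz+o(1).$$
Since $T_j=m_j+y_j$ on $(\zeta_j,\infty)$,
$$\Big|H(\mu)-\frac1p\sum_jm_j-\int\bar y(z)\phi_\sigma(z-\mu)\,dz\Big|\le\frac1p\sum_j\Phi\Big(\frac{\zeta_j-\mu}\sigma\Big).$$
Unconditionally, the right-hand side tends to zero in probability by (3.12).

*Step 2: the variance with known factors.* Let $S=[(t_0-\gamma)b-1,(t_0+\gamma)b+1]$. It lies to the left of $z_*$, because $s-\eta>\sqrt\rho$. For $t\in S$ put $q(t)=\bar\Phi\{(z_*-t)/\sigma\}\le2\phi_\sigma(z_*-t)$. The columns are independent given $\tau_i$, so
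$$E(Y_i\mid\tau_i=t)\le q(t),\qquad E(Y_i^2\mid\tau_i=t)\le q(t)^2+q(t)/p.\tag{3.15}$$
By (3.13) and (3.14), the variance of $(n-n_1)^{-1}\sum_{i>n_1}w(\tau_i)Y_i$ is at most
$$Cn^{2C_0\eta-1}\int_S\frac1{\phi_{\sqrt\rho}(t)}\Big\{1+\frac1{p\,\phi_\sigma(z_*-t)}\Big\}dt\le n^{2C_0\eta-\epsilon+o(1)}\to0.$$

*Step 3: estimating the factors.* The $T_j$ are strictly increasing. Thus the score of $X_{ij}$ is $U_j(Z_{ij})$, where
$$U_j(z)=\Phi^{-1}\big[\#\{i:Z_{ij}\le z\}/(n+1)\big].$$
With probability tending to one, $\max_i|\tau_i|\le\sqrt\rho\,b$. By Hoeffding's inequality and $2\beta<a$, the $\lceil p/2\rceil$-th smallest latent value in every row $i$ is within $n^{-\beta}$ of $\tau_i$, with probability tending to one.

For $|z|\le\sqrt\rho\,b+2$, both normal tails at $z$ are at least $n^{-\rho+o(1)}$. Bernstein's inequality gives
$$P\{|U_j(z)-z|>n^{-\beta}\}\le2\exp(-n^{1-\rho-2\beta+o(1)}).$$
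Take a union bound over $j$ and over a grid of mesh $n^{-\beta}$, and use the monotonicity of $U_j$. We obtain $\max_i|\widehat\tau_i-\tau_i|\le3n^{-\beta}$ with probability tending to one. This event does not depend on the marginals.

The logarithm of the denominator of $w$ has derivative $O(b)$ on $S$. So on this event (3.14) gives
$$|w(\widehat\tau_i)-w(\tau_i)|\,Y_i\le n^{C_0\eta-\beta+o(1)}\,\frac{I(\tau_i\in S)\,Y_i}{\phi_\sigma(z_*-\tau_i)\,\phi_{\sqrt\rho}(\tau_i)}.$$
By (3.15), when $\min_j\zeta_j\ge z_*$ the right-hand side has expectation at most $n^{C_0\eta-\beta+o(1)}\to0$ given the first $n_1$ rows.

The three steps show that (2.3) equals $H(\mu)+o_P(1)$, uniformly over $\mathcal G$. The result follows from Lemma 1(i), since $\widetilde Q$ and $Q$ lie in $[0,1]$. ∎

**Proof of Theorem 2.** (i) For $s<1$, apply Lemma 1(i) to the true and to the empirical marginals. This gives $|\widehat Q_B-Q|\le v(\mu)+o(1)$, and Lemma 2 applies with $x=\max(\mu,b/2)$.

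For $s>1$, take $1<y<s$ and let every column have
$$T(z)=(1-n^{-1})I(z>yb)+n^{-1}\Phi(z).\tag{3.16}$$
This belongs to $\mathcal C$, and $Q\to1$ by Lemma 1(i). But $\widehat Q_B\le p^{-1}\sum_j\max_iX_{ij}$, whose mean is at most $n^{-1}+n\bar\Phi(yb)\to0$.

(ii) Apply Lemma 5 with $s_0=(1+s^*)/2$, and put
$$s_1=\min\{s_0,\ \eta+\sqrt{1-\eta}\}>1.$$
Let $m_j$ be the largest of the first $n'=\lceil n^{1-\eta}\rceil$ observations in column $j$, so that $\zeta_j=\max_{i\le n'}Z_{ij}$. For $1\le s<s_1$ we have $s-\eta<\sqrt{1-\eta}<s$. Hence
$$P(\min_j\zeta_j<z_*)\le p\,e^{-n'\bar\Phi(z_*)}\to0,\qquad P(\zeta_j>\mu-\sqrt b)\le n'\bar\Phi(\mu-\sqrt b)\to0.$$
This is (3.12). ∎

For comparable marginals the cut point can itself be found by pooling the columns. The same estimator then reaches the limit of all estimators.

**Theorem 3.** *Assume C1, C2 and C4.*

(i) *If $s<s^*(a,\rho)$, then $R_n(\mathcal C)\to0$.*

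(ii) *If $s>s^*(a,\rho)$, then $R_n(\mathcal C)\to1/2$ and $R_n(\mathcal F)\to1/2$.*

**Proof.** Consider a block of $n^{1+o(1)}$ rows and $n^{a'+o(1)}$ columns of the sample, with $a'>0$, and let $Z^*$ be its largest latent value. We claim that
$$Z^*/b\to s^*(a',\rho)\quad\text{in probability}.\tag{3.17}$$
This is the maximum of the two-level random energy model of Derrida (1985). We include the short proof.

If $y>s^*(a',\rho)$, the convex set $\{(u,v):|u|\le1,\ \sqrt\rho\,u+\sigma v\ge y\}$ is at a distance $d>\sqrt{1+a'}$ from the origin. Therefore
$$P(Z^*>yb)\le2n\bar\Phi(b)+n^{1+a'+o(1)}\bar\Phi(db)\to0.$$
Conversely, let $0<u<1$, $v>0$ and $u^2+v^2<1+a'$. With probability tending to one, $n^{1-u^2+o(1)}$ rows of the block have $\tau_i\ge\sqrt\rho\,ub$. They contain $n^{1+a'-u^2+o(1)}$ independent noise variables, one of which exceeds $vb$ with probability tending to one. With (3.11), this proves (3.17).

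(i) Theorem 2 covers $s\le1$. For $1<s<s^*$, apply Lemma 5 with $s_0=s$. Choose $a'\in(0,a)$ such that $s-\eta<s^*(a',\rho)<s$. Let every $m_j$ be the largest observation in the first $n_1$ rows and the first $\lceil n^{a'}\rceil$ columns. By (2.2),
$$T_j(Z^*-\omega_n)\le m_j\le T_j(Z^*+\omega_n),$$
so $|\zeta_j-Z^*|\le\omega_n=o(b)$ for all $j$. Now (3.12) follows from (3.17).

(ii) Take $s^*<y<s$. Compare identical marginals given by (3.16) with identical marginals given by $T=n^{-1}\Phi$. By (3.17), the two samples built from the same latent values coincide with probability tending to one. By Lemma 1(i), their quantiles tend to $1$ and $0$. So the lower limit of each minimax risk is at least $1/2$. ∎

**Example 1.** Let $\rho=1/2$, $p=n$ and $\alpha=n^{-r}$. The copula bootstrap is uniformly consistent for $r<2$ and fails for $r>2$. With comparable marginals, uniformly consistent estimation is possible for every $r<4$. For $r>4$, no estimator has a smaller limiting maximal risk than the constant $1/2$. More generally, when $\rho(1+a)\le1$ the limit moves from $\alpha=n^{-1/\rho}$ to $\alpha=(np)^{-1/\rho}$.

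**Remark 3.** Comparability cannot be dropped from Theorem 3(i). Fix $a>0$ and $s>1$, and take $p=\lceil n^a\rceil$ and $\alpha=n^{-s^2/\rho}$. Then $\liminf R_n(\mathcal F)>0$ for every sufficiently small fixed $\rho$. Otherwise there would be $\rho_k\to0$ and increasing $n_k\ge e^{1/\rho_k}$ at which the risk is below $1/k$. Setting $\rho=\rho_k$ for $n_k\le n<n_{k+1}$ would contradict Theorem 1(iii) with $c=0$. In contrast, $s^*=\sqrt{1+a}$ for all small $\rho$.

## Conclusions

For the average of polynomially many bounded variables under an equicorrelated Gaussian copula, whether the copula bootstrap can be improved depends on the strength of the dependence. When the correlation vanishes as in C3, its range cannot be extended, and its error exponent is optimal for $1/2\le s<1$. When the correlation is fixed, levels smaller by a power of $n$ become accessible without a tail model.

Several questions remain. For fixed $\rho$ and unrelated marginals, we have only placed the limit between $s_1>1$ and $s^*$. The boundary values $s=1$ in Theorem 1 and $s=s^*$ in Theorem 3 are not treated. The upper bounds assume that $\rho$ is known, whereas the lower bounds hold a fortiori when it is not. Finally, the results on $\widetilde Q$ are asymptotic, and we make no claim about its accuracy at moderate sample sizes.

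## References

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, **30**, 207–216.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, **46**, 401–407.

Gong, J., Li, Y., Peng, L. and Yao, Q. (2015). Estimation of extreme quantiles for functions of dependent random variables. *Journal of the Royal Statistical Society B*, **77**, 1001–1024. Conditions are numbered as in arXiv:1311.5604.

Gordy, M.B. (2003). A risk-factor model foundation for ratings-based bank capital rules. *Journal of Financial Intermediation*, **12**, 199–232.

Gravin, N., Sun, E. and Tang, Z.G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *Proceedings of FOCS 2023*. arXiv:2204.01418.

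Huang, Z., Lam, H. and Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Mainik, G. (2015). Risk aggregation with empirical margins: Latin hypercubes, empirical copulas, and convergence of sum distributions. *Journal of Multivariate Analysis*, **141**, 197–216.

Marcus, A.W., Spielman, D.A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, **182**, 327–350.

Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, **113**, 13283–13288.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

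Vasicek, O. (2002). The distribution of loan portfolio value. *Risk*, **15**(12), 160–162.
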